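# From Blocks to Bounds: A Short Proof that Close Graphons Produce Close Motif Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs drawn from nearby graphons tend to have nearby motif densities. Azizpour, Ramezanpour and Segarra (2026) quantify this with a bound whose leading sampling term grows only as the square root of the motif size. Their argument separates vertex noise from edge noise and uses one concentration inequality for each. We give a self-contained proof that needs neither inequality. We condition on the failure of the desired bound and test the motif on randomly chosen disjoint blocks of vertices. The tests are independent coin flips, and one application of Jensen's inequality limits how far conditioning can bias them. The resulting bound is stronger than the original: the edge-noise term disappears, and $\log(4/\eta)$ becomes $\log(1/\eta)$.

## 1 Introduction

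Graphons describe large dense graphs and also serve as generative models for them (Lovász and Szegedy, 2006; Borgs et al., 2008; Lovász, 2012). Motif densities connect these models to data, since they can be read off a single observed graph. They have been used to estimate a graphon (Ramezanpour et al., 2025) and to split a collection of graphs into the components of a graphon mixture (Azizpour et al., 2026).

The second use rests on Theorem 3.1 of Azizpour et al. (2026). That theorem bounds the difference between the motif densities of two $n$-vertex samples in terms of the cut distance between their graphons. For a motif on $k$ vertices, its leading sampling term has order $\sqrt{k/n}$, whereas the classical martingale argument gives $k/\sqrt n$. Its proof first controls the latent positions and then, conditionally on them, the edges.

General tail bounds for dependent sums can merge these two stages. One route applies the permutation averaging of Hoeffding (1963) to moment generating functions (Janson, 2004; see Ke, 2026, for a recent treatment of U-statistics). Another conditions on the tail event and applies Shearer's entropy lemma (Gavinsky et al., 2015). However, both routes use more machinery than this problem needs.

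We take the random blocks from the first route and the conditioning from the second. The conditioning idea goes back at least to Csiszár (1984) and Marton (1986). Neither idea is ours, but their combination makes most of the remaining steps of both routes unnecessary. This note contributes the following.

- We prove the theorem without citing any concentration inequality. The whole sampling estimate is the single chain (6).
- The proof gives a smaller bound and allows any dependence between the two graphs.
- Because it bounds a conditional mean, the proof passes by linearity from injective densities to homomorphism densities, with no correction term.

## 2 Preliminary

### 2.1 Graphon

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $X_i$ and $U_{ij}=U_{ji}$ be independent uniform variables on $[0,1]$, one for each vertex and one for each pair of distinct vertices of $[n]=\{1,\dots,n\}$. A random simple graph $G$ on $[n]$ is *sampled from $W$* if it has the law given by

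$$
ij\in E(G)\iff U_{ij}<W(X_i,X_j). \tag{1}
$$

**Cut distance.** The cut norm and the cut distance are

$$
\|D\|_\square=\sup_{S,T}\Big|\int_{S\times T}D\,\Big|,
\qquad
d_{\rm cut}(W_1,W_2)=\inf_\varphi\|W_1-W_2^\varphi\|_\square .
$$

Here $S,T\subseteq[0,1]$ are measurable, $\varphi$ is a measure-preserving bijection of $[0,1]$, and $W^\varphi(x,y)=W(\varphi(x),\varphi(y))$.

### 2.2 Motif densities

A motif $F$ is a simple graph on $[k]$, where $1\le k\le n$, with $e(F)$ edges. Its density in $W$ is

$$
t(F,W)=\int_{[0,1]^k}\prod_{ab\in E(F)}W(x_a,x_b)\,dx .
$$

A map $[k]\to[n]$ is a *homomorphism* if it sends every edge of $F$ to an edge of $G$. By (1), each fixed injection is a homomorphism with probability $t(F,W)$.

The empirical density $t(F,G)$ is the normalized motif count, that is, the fraction of injections that are homomorphisms. Some authors take the fraction among all $n^k$ maps instead, which we denote by $t_{\rm hom}(F,G)$. We cover both conventions. All logarithms are natural.

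## 3 Methods

Section 3.1 states the result, and Section 3.2 describes the idea of the proof.

### 3.1 The density bound

**Theorem 3.1 (Motif Densities of Samples from Close Graphons).** *Let $G_1$ and $G_2$ be $n$-vertex graphs, not necessarily independent, sampled from graphons $W_1$ and $W_2$ with $d_{\rm cut}(W_1,W_2)\le\epsilon$. Let $F$ be a motif on $k$ vertices, let $m=\lfloor n/k\rfloor$, and let $0<\eta<1$. With probability at least $1-2\eta$,*

$$
|t(F,G_1)-t(F,G_2)|\;\le\;
\underbrace{e(F)\,\epsilon}_{\text{model term}}
+\underbrace{2\sqrt{\frac1{2m}\log\frac1\eta}}_{\text{sampling term}} . \tag{2}
$$

*The same statement holds with $t_{\rm hom}$ in place of $t$.*

Appendix A contains the complete proof.

Under the same hypotheses and with the same probability, Azizpour et al. (2026, Theorem 3.1) bound the left side of (2) by

$$
e(F)\,\epsilon+2\left(\sqrt{\frac1{2m}\log\frac4\eta}+\frac{e(F)}{\sqrt{n(n-1)}}\sqrt{2\log\frac4\eta}\right). \tag{3}
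$$

The right side of (2) is smaller than (3), and both statements are vacuous for $\eta\ge 1/2$. Theorem 3.1 therefore implies their theorem in full, for each motif of any family.

### 3.2 Conditioning on failure

Place $F$ at $m$ vertex-disjoint random locations in a sample $G$, and record at each location whether all its edges are present. Disjoint locations share no latent positions and no vertex pairs, so the records are independent coins with bias $t(F,W)$. This one observation accounts for vertex noise and edge noise together.

Now condition on an event $B$. Each location is uniformly random, so the bias of each coin becomes $\mathbb E[t(F,G)\mid B]$. Only a rare event can noticeably shift the bias of $m$ independent coins at once. Conditioning on a failure of (2) in either direction forces such a shift in one of the two graphs, so failure is rare.

## 4 Conclusion

The motif-density guarantee behind graphon-mixture clustering reduces to a fact about independent coins, together with the classical counting lemma. This reduction shortens the proof and shows that edge randomness needs no term of its own. The argument uses only the number of disjoint blocks, so it does not detect the faster concentration that special graphons may have. Appendix B describes its scope.

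## References

- Azizpour, A., Ramezanpour, R., and Segarra, S. From moments to models: Graphon-mixture learning for mixup and contrastive learning. *ICML*, 2026. arXiv:2510.03690.
- Borgs, C., Chayes, J. T., Lovász, L., Sós, V. T., and Vesztergombi, K. Convergent sequences of dense graphs I: Subgraph frequencies, metric properties and testing. *Advances in Mathematics* 219, 2008.
- Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12, 1984.
- Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47, 2015. arXiv:1205.1478.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- Janson, S. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.
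- Ke, Z. T. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.
- Lovász, L. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
- Lovász, L. and Szegedy, B. Limits of dense graph sequences. *Journal of Combinatorial Theory, Series B* 96, 2006.
- Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 1986.
- Ramezanpour, R., Tenorio, V. M., Marques, A. G., Sabharwal, A., and Segarra, S. A few moments please: Scalable graphon learning via moment matching. arXiv:2506.04206, 2025.

## A Proof of Theorem 3.1

Write $\Delta_F=t(F,G_1)-t(F,G_2)$, and let $r$ be the right side of (2). It suffices to prove that

$$
\mathbb E[\Delta_F\mid B]\le r\qquad\text{for every event } B \text{ with } \Pr(B)\ge\eta. \tag{4}
$$

Indeed, if $\{\Delta_F>r\}$ had probability at least $\eta$, then taking it as $B$ would contradict (4). Exchanging the two graphs gives $\Pr(\Delta_F<-r)<\eta$ as well, and (2) follows.

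The next two lemmas supply the two terms of $r$.

**Lemma A.1 (Effect of Conditioning).** *If $G$ is an $n$-vertex graph sampled from $W$ and $B$ is any event of positive probability, then*

$$
\big|\,\mathbb E[t(F,G)\mid B]-t(F,W)\,\big|\le\sqrt{\frac1{2m}\log\frac1{\Pr(B)}} . \tag{5}
$$

*Proof.* Put $p=t(F,W)$ and $q=\mathbb E[t(F,G)\mid B]$. Order the vertices uniformly at random, independently of $(G,B)$, and cut the first $mk$ of them into $m$ consecutive $k$-tuples. Let $\xi_j$ be the indicator that the $j$th tuple, read as a map $[k]\to[n]$, is a homomorphism.

For every fixed order, the $\xi_j$ depend on disjoint sets of the variables in (1). Hence they are independent $\mathrm{Bernoulli}(p)$ variables. Each tuple is a uniform injection independent of $(G,B)$, so $\mathbb E[\xi_j\mid B]=q$.

If $p\in\{0,1\}$, then $\xi_1$ is almost surely constant and $q=p$. Otherwise, define

$$
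L=\prod_{j=1}^m \ell(\xi_j),\qquad \ell(1)=\frac qp,\quad \ell(0)=\frac{1-q}{1-p}.
$$

Independence gives $\mathbb E L=1$, so $\mathbb E[L\mid B]\le 1/\Pr(B)$. By Jensen's inequality, with the convention $0\log0=0$,

$$
\begin{aligned}
\log\frac1{\Pr(B)}\;\ge\;\mathbb E[\log L\mid B]
&=m\Big(q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\Big)\\
&=m\int_p^q\frac{q-s}{s(1-s)}\,ds\;\ge\;2m(q-p)^2 .
\end{aligned}\tag{6}
$$

The last step uses $s(1-s)\le\frac14$ and is valid for either order of $p$ and $q$. ∎

That last step is the usual proof of Pinsker's inequality for two points. The second lemma is the classical counting lemma (Lovász and Szegedy, 2006; Lovász, 2012, Lemma 10.23). For completeness we include its standard edge-by-edge proof, phrased through (1).

**Lemma A.2 (Counting Lemma).** $|t(F,W_1)-t(F,W_2)|\le e(F)\,d_{\rm cut}(W_1,W_2)$.

*Proof.* Apply rule (1) on $[k]$, using $W_1$ for the first $i$ edges of $F$ and $W_2$ for the rest. Let $p_i$ be the probability that all edges of $F$ appear, so that $p_0=t(F,W_2)$ and $p_{e(F)}=t(F,W_1)$.

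Experiments $i-1$ and $i$ differ only at the $i$th edge, say $ab$. Fix all variables except $X_a$, $X_b$ and $U_{ab}$. No other edge contains both $a$ and $b$. Thus the other edges all appear exactly when $(X_a,X_b)$ lies in some measurable rectangle $S\times T$, which may be empty and is the same in both experiments. The two conditional probabilities therefore differ by $\int_{S\times T}(W_1-W_2)$.

Averaging gives $|p_i-p_{i-1}|\le\|W_1-W_2\|_\square$. Sum over $i$. Finally, replace $W_2$ by $W_2^\varphi$, which has the same density of $F$, and take the infimum over $\varphi$. ∎

**Combining the lemmas.** If $\Pr(B)\ge\eta$, apply Lemma A.1 to each graph with this same $B$, and then apply Lemma A.2:

$$
\mathbb E[\Delta_F\mid B]\;\le\; t(F,W_1)-t(F,W_2)+2\sqrt{\frac1{2m}\log\frac1\eta}\;\le\; r .
$$

This is (4), so (2) is proved.

**Homomorphism densities.** Sort the maps $[k]\to[n]$ by the partition $P$ of $[k]$ into their nonempty fibers. This gives

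$$
t_{\rm hom}(F,G)=\sum_P w_P\,t(F/P,G).
$$

The sum runs over partitions with no edge of $F$ inside a class. The simple graph $F/P$ is obtained by merging each class into one vertex, and $w_P$ is the fraction of maps with partition $P$. The weights do not depend on $G$, and their sum is at most $1$.

Each $F/P$ has at most $k$ vertices and at most $e(F)$ edges, so $\Delta_{F/P}$ satisfies (4) with the same $r\ge0$. By linearity, so does $t_{\rm hom}(F,G_1)-t_{\rm hom}(F,G_2)$. The argument following (4) now applies unchanged. ∎

### A.1 Comparison with earlier proofs

Every route below needs the counting lemma, so we compare only the sampling estimates.

#### A.1.1 The two-stage proof

Azizpour et al. (2026) introduce the conditional mean of $t(F,G)$ given the latent positions and state two tail bounds for it. The vertex bound is an instance of Hoeffding's inequality for U-statistics. The edge bound follows from the bounded-differences inequality once the influence of one edge has been computed. The failure probability is then divided between the two bounds.

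The standard proof of the vertex bound alone already uses the random blocks of Lemma A.1. That lemma replaces both bounds and the intermediate statistic.

#### A.1.2 One-stage proofs from general results

**Moment generating functions.** The shortest earlier route we know applies Hoeffding's averaging directly to the motif indicators, as in Janson (2004). It writes the density as an average of block means and applies Jensen's inequality to the moment generating function. It then factorizes, invokes Hoeffding's lemma, applies Markov's inequality, and optimizes a free parameter. The resulting estimate $e^{-2m\delta^2}$ is used for both tails of both graphs.

Our argument is the change-of-measure counterpart of this route, and it shares the blocks and one use of Jensen's inequality. The identity $\mathbb EL=1$ takes the place of the generating-function estimate, and the integral in (6) takes the place of Hoeffding's lemma and the optimization. No tail bound for an individual graph is needed. The saving here is smaller than the saving over the two-stage proof.

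**Read-$k$ families.** Each variable in (1) affects at most a fraction $k/n$ of the injections. Theorem 1.1 of Gavinsky et al. (2015) therefore bounds each tail of $t(F,G)-t(F,W)$ by $e^{-2(n/k)\delta^2}$. Their proof also conditions on the bad event. It then uses discretization, Shearer's lemma, and the data-processing, convexity and monotonicity properties of relative entropy. Random blocks let us omit all of these steps. In return for them, their theorem is more general and has $n/k$ in place of $\lfloor n/k\rfloor$.

#### A.1.3 Numerical comparison

The table evaluates the sampling terms of the two bounds for $F=K_4$ and $\eta=0.05$.

| $n$ | Bound (3) | Bound (2) |
|---:|---:|---:|
| 50 | 1.572 | 0.707 |
| 200 | 0.597 | 0.346 |
| 1000 | 0.223 | 0.155 |

## B Scope and Limitations

**Families of motifs.** Like the original theorem, Theorem 3.1 concerns one motif at a time. Replacing $\eta$ by $\eta/|\mathcal F|$ in (2) makes it hold simultaneously over a finite family $\mathcal F$ with probability at least $1-2\eta$.

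**Additive error.** The bound is additive, so it says little about sparse graphs whose motif densities are far below $\sqrt{k/n}$.

**Other results.** This note treats the motif-density theorem of Azizpour et al. (2026). It does not address their separate inequality for the contrastive loss or their experiments.
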